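\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\textsc{Minimax Trials Under Repeated Algorithm Exposure: Sharp Risk Over All Designs and All Estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

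\begin{document}
\maketitle

\begin{abstract}
People who use a decision support tool repeatedly may change how they respond to it. For trials with $N$ decision-makers and $T$ periods, Wang and Baiocchi derived a stepped double wedge design that is minimax for four effects of repeated exposure, provided that the estimators are differences in means and the design is a non-adaptive double wedge. In this work, we remove both restrictions for bounded outcomes. When $N/T$ is large, we determine the minimax risk over all sequentially adaptive designs and all estimators through its second-order term, uniformly in $T$. This term is a sum of ground-state energies of explicit Schr\"odinger operators. The stepped double wedge attains it with a shrinkage estimator, while differences in means do not. The term changes order at $N\asymp T^5$, and we evaluate its constant on both sides. When $N/T$ is bounded, shrinkage changes the leading term, which we also determine. A special case extends the recent second-order minimax theorem for two-arm experiments to any number of arms and any family of contrasts.
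\end{abstract}

\section{Introduction}

\subsection{Motivation}
A clinician who has seen an algorithm's advice fifty times may react differently from one who is seeing it for the first time, and may also perform differently once it is withdrawn. \citet{WB} describe these changes through global, immediate, habituation, and skilling effects. Their main theorem (Theorem 5.1) specifies how to divide decision-makers among $2T$ treatment trajectories so as to minimize the worst-case total mean squared error for these effects.

That theorem holds the estimators fixed and optimizes within one class of designs. It leaves open how well the effects can be estimated at all. A trialist could use other trajectories, choose later assignments in light of earlier outcomes, or accept bias in return for lower variance. The last option is especially relevant because the groups that switch treatment in a given period contain only about $N/(2T)$ people each. In the literature review of \citet{WB}, the median of $N$ is 89 and the median of $T$ is 28.

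\subsection{Contributions}
We keep the estimands and loss of \citet{WB} and optimize the design and estimator together.
\begin{enumerate}
\item \textbf{We determine the unrestricted minimax risk to second order (Section \ref{sec:main}).} Theorem \ref{thm:main} gives matching upper and lower bounds with an error that is uniform in $T$. The Wang--Baiocchi design, paired with a new estimator, is optimal to this order among all designs, including adaptive ones.
\item \textbf{We evaluate the second-order term and locate a transition at $N\asymp T^5$ (Section \ref{sec:regimes}).} We also obtain the sharp $N^{-4/3}$ term for general multi-arm experiments.
\item \textbf{We solve the problem to first order when there are few decision-makers per period (Section \ref{sec:long}).} This includes $N<2T$, where the differences in means cannot all be formed.
\item \textbf{We compare a closed-form estimator with differences in means (Section \ref{sec:compare}).} At $N=89$ and $T=28$, its worst-case risk is at least 47\% lower.
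\end{enumerate}

\section{Related Work}
The theorem of \citet{WB} extends the minimax temporal designs of \citet{BDT}, who also fix the estimators. Joint optimization of design and estimator has been studied for linear estimators by \citet{Bai} and for unbiased estimators in survey sampling by \citet{AL}. \citet{KHS} and \citet{KA} bound unrestricted minimax risks under network interference.

The closest results are those of \citet{SDT} and \citet{Hull}, for one period, two arms, and outcomes in $[0,1]$. Both reduce the unrestricted problem exactly to a binomial experiment. \citet{SDT} deduce that the minimax risk is
\begin{equation}\label{eq:sdt}
N^{-1}-4^{1/3}|a_1'|\,N^{-4/3}+o(N^{-4/3}),
\end{equation}
where $a_1'\approx-1.019$ is the largest zero of the derivative of the Airy function. We build on their observation that the largest possible variance falls linearly in the size of the effect, and our prior generalizes theirs. Their reduction uses the symmetry between two equally likely arms. Our problem has several contrasts, groups whose sizes may differ by an unbounded factor, and assignments linked over a growing number of periods, so we work without such a reduction.

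The link between second-order minimaxity and principal eigenvalues goes back to \citet{Bickel} and to work of Levit \citep[see][]{Levit}. Our lower bound adapts the weighted van Trees inequality of \citet{GL}, and our control of the ground state follows the method of \citet{BL}. The linear shrinkage rule, the beta priors, and the reduction from bounded to binary outcomes are due to \citet{HL}. Random sample sizes are treated by \citet{He} and \citet{Tao}. In particular, the equalizing identity \eqref{eq:equalize} that we use for Section \ref{sec:long} appears in the proof of Theorem 4.1 of \citet{Tao}.

\section{Notation, Setup, and Assumptions}
There are $N$ decision-makers and $T\ge2$ periods. Let $Z_{it}\in\{0,1\}$ indicate whether decision-maker $i$ is assisted in period $t$.

\begin{assumption}[Partial interference and non-anticipation]
The potential decision and outcome for $(i,t)$ are fixed functions $D_{it}(\mathbf z^{\le t})$ and $Y_{it}(\mathbf z^{\le t})$ of the assignments of $i$ through period $t$.
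\end{assumption}

\begin{assumption}[Bounded outcomes]
Every potential outcome lies in $[-1,1]$.
\end{assumption}

Other known intervals are handled by rescaling. Our lower bounds use only schedules with binary decisions and $Y_{it}=2D_{it}-1$. All results therefore remain true if outcomes are required to be binary, or to be fully mediated by an observed binary decision as in \citet{WB}.

For $t\ge2$, label the histories $\mathbf 0^{\le t}$, $\mathbf 1^{\le t}$, $(\mathbf 0^{<t},1)$, $(\mathbf 1^{<t},0)$ by $a=0,1,\on,\off$. \emph{Group} $(t,a)$ consists of the decision-makers who receive history $a$. Let $\mu_{t,a}$ be the average over all $N$ decision-makers of the period-$t$ potential outcome under that history. The global, immediate, habituation, and skilling effects are
\begin{equation}\label{eq:C}
\begin{pmatrix}\tau_t\\ \delta_t\\ \Delta_t\\ \lambda_t\end{pmatrix}=C\mu_t,
\qquad
C=\begin{pmatrix}-1&1&0&0\\-1&0&1&0\\0&1&-1&0\\-1&0&0&1\end{pmatrix}.
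\end{equation}
Write $M=C^\top C$ and $g_a=M_{aa}$, so that $g=(3,2,2,1)$. The Euclidean norm is $|\cdot|$.

\begin{definition}[Unrestricted minimax risk]
In each period, a \emph{design} draws $(Z_{1t},\dots,Z_{Nt})$ from a distribution on $\{0,1\}^N$ that may depend on everything observed in earlier periods. An \emph{estimator} $(\hat\vartheta_t)_{t=2}^T$ is any function, possibly randomized, of the data from all periods. We set
\[
R^*=\inf_{\text{design, estimator}}\ \sup_{\text{schedule}}\ \E\sum_{t=2}^T|\hat\vartheta_t-C\mu_t|^2 .
\]
\end{definition}

A \emph{double wedge} uses the $2T$ trajectories that switch at most once. An allocation of $N$ decision-makers to these trajectories determines the group sizes $n_t=(n_{t,a})_a$. Theorem 5.1 of \citet{WB} gives a recursion for the positive real allocation that minimizes $\sum_t\sum_a g_a/n_{t,a}$. From now on, $n_t$ refers to this allocation, and
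\[
F^*=\sum_{t=2}^T\sum_a\frac{g_a}{n_{t,a}} .
\]
Let $R^{\rm dm}$ be the minimax risk over non-adaptive double wedges when the estimators are differences in group means. Appendix D.1 of \citet{WB} shows that $R^{\rm dm}$ is $V^*$ times the minimum of the same objective over positive integer allocations. Here $V^*$ is the largest sample variance of a vector in $[-1,1]^N$, so $1\le V^*\le N/(N-1)$. In particular, $R^{\rm dm}\ge F^*$.

\section{What is the smallest attainable risk? A sharp expansion over all designs and estimators}\label{sec:main}

\subsection{The second-order term}
The following definitions apply to any matrix $C$ with $K$ columns, none of them zero, such that $C\mathbf 1=0$. Let $n\in(0,\infty)^K$ satisfy $\sum_a n_a\le N$, and put $B=\diag(1/n_a)$.

\begin{definition}[Variance deficit]
For $\theta\in\R^K$, let
\begin{align*}
\Phi(\theta)&=\min\Big\{\sum_{y\in\{-1,1\}^K}\omega_y|Cy|^2:\ \omega_y\ge0,\ \sum_y\omega_y\,y=\theta\Big\},\\
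V(\theta)&=\sum_a\frac{g_a\theta_a^2}{n_a}+\frac{\Phi(\theta)-|C\theta|^2}{N}.
\end{align*}
\end{definition}

When the rows of $C$ are pairwise differences, as in \eqref{eq:C}, we have $\Phi(\theta)=2\|C\theta\|_1$ (Appendix \ref{app:ground}). Informally, $V(\theta)$ is the least amount by which the total variance of the differences in means falls below its worst case when the true means are $\theta$. A shrinkage estimator spends this slack on bias in order to reduce its risk near $\theta=0$.

\begin{definition}[Shrinkage gain]
The \emph{gain} for one period is the ground-state energy
\[
\cE(n)=\inf\Big\{\int_{\R^K}4|CB\nabla\phi|^2+V\phi^2:\ \phi\in C_c^\infty(\R^K),\ \int\phi^2=1\Big\}.
\]
The gain for the trial is $\cG=\sum_{t=2}^T\cE(n_t)$, with $C$ as in \eqref{eq:C}.
\end{definition}

\begin{theorem}[Minimax risk over all designs and estimators]\label{thm:main}
There is an absolute constant $c$ such that, whenever $T\ge2$ and $N\ge cT$,
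\[
\big|R^*-(F^*-\cG)\big|\le c\,(T/N)^{1/24}\,\cG,
\qquad
c^{-1}\le\frac{\cG}{T^{5/2}N^{-3/2}+T^{5/3}N^{-4/3}}\le c .
\]
The upper bound on $R^*$ is achieved by the completely randomized stepped double wedge, with the allocation rounded as in Lemma \ref{lem:alloc}, and the estimator of Lemma \ref{lem:upper}. In contrast, $F^*\le R^{\rm dm}\le F^*+c\,(T/N)^{1/2}\cG$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

For binary outcomes, the estimator is $C\{X_t+2B\nabla\log\Psi_t(X_t)\}$. Here $X_t$ is the vector of the four group means, and $\Psi_t$ is a regularized ground state for $\cE(n_t)$.

\subsection{How large is the gain?}\label{sec:regimes}
For $\alpha_1>0$ and $\alpha_2,\alpha_3\ge0$, let $\Lambda(\alpha_1,\alpha_2,\alpha_3)$ be the bottom of the spectrum of $-\alpha_1\,d^2/dx^2+\alpha_2x^2+\alpha_3|x|$ on $\R$. Define
\[
\varepsilon(s)=\Lambda\Big(\frac4{s^2},\frac1s,\frac2N\Big),
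\qquad
\gamma_C(p)=\inf_{\phi}\int_{\R^K}4|C\diag(1/p_a)\nabla\phi|^2+\Phi\,\phi^2,
\]
where again $\phi\in C_c^\infty$ and $\int\phi^2=1$.

\begin{theorem}[Transition at $N\asymp T^5$]\label{thm:regimes}
Suppose that $N/T\to\infty$.
\begin{enumerate}
\item[(a)] If $T$ is fixed, then $R^{\rm dm}-R^*\sim N^{-4/3}\sum_{t=2}^T\gamma_C(n_t/N)$. The sum is positive and does not depend on $N$.
\item[(b)] If $T\to\infty$, put $\bar m=N/\{(1+\sqrt2)T\}$. Then $R^*\sim(1+\sqrt2)^2T^2/N$ and
\[
R^{\rm dm}-R^*\sim T\{2\varepsilon(\sqrt2\,\bar m)+\varepsilon(\bar m)\}.
\]
In particular,
\[
R^{\rm dm}-R^*\sim
\begin{cases}
2(1+2^{1/4})(1+\sqrt2)^{3/2}\;T^{5/2}N^{-3/2}&\text{if }N/T^5\to0,\\[2pt]
2^{4/3}|a_1'|(1+2^{2/3})(1+\sqrt2)^{2/3}\;T^{5/3}N^{-4/3}&\text{if }N/T^5\to\infty .
\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The two cases correspond to the two terms of $V$. Below the transition, the gain arises because a bounded outcome with mean away from zero has less variance. Above it, the gain arises because a small nonzero effect on a binary outcome must vary across individuals.

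\subsection{Extension to multi-arm experiments}
\begin{corollary}\label{cor:multi}
Consider a single-period experiment with $N$ units, $K$ arms, and outcomes in $[-1,1]$. Fix any $C$ with $C\mathbf 1=0$ and no zero column, and let $p_a=\sqrt{g_a}/\sum_b\sqrt{g_b}$. The minimax total squared error for $C\mu$, over all assignment distributions and all estimators, is
\[
\Big(\sum_a\sqrt{g_a}\Big)^2N^{-1}-\gamma_C(p)\,N^{-4/3}+o(N^{-4/3}),\qquad\gamma_C(p)>0 .
\]
Complete randomization with proportions $p$, up to rounding, attains this expansion.
\end{corollary}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

For $C=(-1,1)$ we get $\gamma_C(p)=\Lambda(64,0,2)=4\cdot4^{1/3}|a_1'|$, which is \eqref{eq:sdt} after rescaling to $[0,1]$. \citet{Hull} proves that exact balance is strictly suboptimal in that case. The corollary shows that its cost is $o(N^{-4/3})$.

\section{How to run a long trial with few decision-makers? Randomizing the group sizes}\label{sec:long}
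When $N/T$ is bounded, a switching group typically has only a few members and may have none. For $k\ge0$ and integers $j\ge0$, let
\[
b_k(j)=\frac{k}{(k+1)(k+j)},\qquad\text{with } b_0(0)=1 .
\]
Extend $b_k$ to $[0,\infty)$ by linear interpolation, and set $\rho(s)=\max_{k\ge0}b_k(s)$.

\begin{theorem}[Few decision-makers per period]\label{thm:long}
There is an absolute constant $c$ such that, for all $N\ge1$ and $T\ge2$, with $\kappa=N/(T-1)$,
\[
\Big|\frac{R^*}{T-1}-\min_{\substack{s,s'\ge0\\ s+s'=\kappa}}\{2\rho(s)+\rho(s')\}\Big|\le\frac{c}{\sqrt N}.
\]
The upper bound is achieved by a non-adaptive double wedge with randomized group sizes and linear shrinkage. The minimum is attained at $s'=0$ if and only if $\kappa\le1/\sqrt2$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:long}.
\end{proof}

Up to a factor $1-O(N^{-1/2})$, the minimizers $s$ and $s'$ are the expected numbers of onsets and offsets per period. For $\kappa\le1/\sqrt2$, a design with no offsets at all is thus asymptotically minimax. Together, Theorems \ref{thm:main} and \ref{thm:long} determine $R^*$ up to a factor $1+o(1)$ along every sequence with $N\to\infty$.

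\section{Comparing shrinkage to differences in means}\label{sec:compare}
Part of the gain is available without solving an eigenvalue problem.

\begin{proposition}[Closed-form estimator]\label{prop:closed}
Run a completely randomized double wedge with group sizes $N_{t,a}\ge1$. Multiply each onset and offset group mean by $\sqrt{N_{t,a}}/(1+\sqrt{N_{t,a}})$ before forming the contrasts. The worst-case risk is at most
\[
\frac{N}{N-1}\sum_{t=2}^T\Big\{\frac3{N_{t,0}}+\frac2{N_{t,1}}+\frac2{(1+\sqrt{N_{t,\on}})^2}+\frac1{(1+\sqrt{N_{t,\off}})^2}\Big\}.
\]
If $N/T\to\infty$ and $N/T^5\to0$, then for the rounded allocation of Lemma \ref{lem:alloc} this bound equals $R^*+o(\cG)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:long}.
\end{proof}

\begin{example}
Let $N=89$ and $T=28$. The Cauchy--Schwarz inequality, applied to the onset and offset terms of $F^*$, gives $R^{\rm dm}\ge(1+\sqrt2)^2\,27^2/89>47.7$. Now assign two decision-makers to each onset time, one to each offset time, and four to each constant trajectory. Proposition \ref{prop:closed} bounds the worst-case risk by
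\[
\frac{89}{88}\sum_{j=0}^{26}\Big\{\frac3{4+2j}+\frac2{4+j}+\frac2{(1+\sqrt2)^2}+\frac14\Big\}<25.1 .
\]
\end{example}

\section{Considerations for implementation}
All of our designs can be drawn before the trial starts. The estimators need a known outcome range and are biased. They lower the worst-case risk, but not the risk at every schedule.

The theorem of \citet{WB} allows any bounded permutation-invariant set of outcome vectors, whereas ours concerns interval-bounded or binary outcomes. Some such choice is needed once estimators are unrestricted: if the set consists of the permutations of one vector, every effect is known to be zero. We have not optimized the exponent $1/24$ or the constant in Theorem \ref{thm:main}, so Proposition \ref{prop:closed} is the more useful guarantee for small trials.

\section{Conclusion}
When $N/T$ is large, the stepped double wedge is minimax to second order among all designs, provided that it is analyzed with shrinkage. When $N/T$ is bounded, shrinkage changes the leading term of the risk and can change the best allocation. The exact finite-sample value of $R^*$ remains open, as does the case in which assignments may react to other decision-makers' outcomes within the same period.

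\begin{thebibliography}{99}\small
\bibitem[Aronow and Lopatto(2026)]{AL} P.~M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.
\bibitem[Bai(2023)]{Bai} Y. Bai. Why randomize? Minimax optimality under permutation invariance. \emph{J. Econometrics}, 232:565--575, 2023.
\bibitem[Basse et~al.(2023)]{BDT} G. Basse, Y. Ding, and P. Toulis. Minimax designs for causal effects in temporal experiments with treatment habituation. \emph{Biometrika}, 110:155--168, 2023.
\bibitem[Bickel(1981)]{Bickel} P.~J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.}, 9:1301--1309, 1981.
\bibitem[Brascamp and Lieb(1976)]{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.
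\bibitem[Gill and Levit(1995)]{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem[He(1990)]{He} K. He. An ancillarity paradox in the estimation of multinomial probabilities. \emph{J. Amer. Statist. Assoc.}, 85:824--828, 1990.
\bibitem[Hodges and Lehmann(1950)]{HL} J.~L. Hodges and E.~L. Lehmann. Some problems in minimax point estimation. \emph{Ann. Math. Statist.}, 21:182--197, 1950.
\bibitem[Hoeffding(1963)]{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem[Hull(2026)]{Hull} P. Hull. Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812, 2026.
\bibitem[Kandiros et~al.(2026)]{KHS} V. Kandiros, C. Harshaw, and F. S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.
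\bibitem[Karwa and Airoldi(2026)]{KA} V. Karwa and E.~M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.
\bibitem[Levit(1986)]{Levit} B.~Ya. Levit. Second-order asymptotic optimality and positive solutions of Schr\"odinger's equation. \emph{Theory Probab. Appl.}, 30:333--363, 1986.
\bibitem[Lieb and Loss(2001)]{LL} E.~H. Lieb and M. Loss. \emph{Analysis}, 2nd edition. American Mathematical Society, 2001.
\bibitem[Pr\'ekopa(1973)]{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.
\bibitem[Reed and Simon(1978)]{RS} M. Reed and B. Simon. \emph{Methods of Modern Mathematical Physics IV}. Academic Press, 1978.
\bibitem[Sudijono et~al.(2026)]{SDT} T. Sudijono, E. Dobriban, and E. Tchetgen Tchetgen. Sharp minimax theory for randomized experiments. arXiv:2608.13822, 2026.
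\bibitem[Tao(2026)]{Tao} S. Tao. The minimax value of outcome feedback in budget-constrained adaptive sampling. arXiv:2611.28252, 2026.
\bibitem[Wang and Baiocchi(2026)]{WB} M. Wang and M. Baiocchi. Evaluating algorithm-assisted human decision-making over repeated algorithm exposure: recommendations for effect estimands and experimental design. arXiv:2607.27701, 2026.
\end{thebibliography}

\appendix
\section{Proofs}
The proof of Theorem \ref{thm:main} has three parts. Appendix \ref{app:alloc} collects the facts that link the periods. Appendix \ref{app:ground} constructs a regularized ground state. Appendix \ref{app:one} uses it to build both an estimator and a prior for a single period. The resulting lower bound is affine in the realized group sizes, and its sum over periods is the same for every assignment.

\subsection{The allocation and adaptive designs}\label{app:alloc}

\begin{lemma}\label{lem:alloc}
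The optimal real allocation has the following properties.
\begin{enumerate}
\item[(a)] For every assignment in $\{0,1\}^{N\times T}$, with group sizes $N_{t,a}$, we have $\sum_{t,a}g_aN_{t,a}/n_{t,a}^2=F^*$.
\item[(b)] Each of the $2T$ trajectory counts lies in $[N/(8T),\,2N/T]$. Hence so does $\min_an_{t,a}$, for every $t$.
\item[(c)] As $T\to\infty$, $F^*\sim(1+\sqrt2)^2T^2/N$. Uniformly over $t\le T-\sqrt T$, we have $n_{t,\on}\sim\sqrt2\,\bar m$, $n_{t,\off}\sim\bar m$, and $\min(n_{t,0},n_{t,1})/\bar m\to\infty$.
\item[(d)] There is an integer allocation whose group sizes satisfy $|\tilde n_{t,a}-n_{t,a}|\le1$ for all $t,a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $x_t=n_{t,\on}$ and $x_t'=n_{t,\off}$, and let $N_0,N_1$ be the counts on the constant trajectories. Then $n_{t,0}=N_0+\sum_{s>t}x_s$ and $n_{t,1}=N_1+\sum_{s>t}x_s'$. The objective diverges when any count tends to zero, so the minimizer is interior. For some multiplier $\nu$ and all $s=2,\dots,T$,
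\begin{equation}\label{eq:kkt}
\nu=\sum_{t=2}^T\frac3{n_{t,0}^2}=\sum_{t=2}^T\frac2{n_{t,1}^2}
=\sum_{t=2}^{s-1}\frac3{n_{t,0}^2}+\frac2{x_s^2}
=\sum_{t=2}^{s-1}\frac2{n_{t,1}^2}+\frac1{x_s'^2}.
\end{equation}

(a) Charge a decision-maker $g_a/n_{t,a}^2$ for membership in group $(t,a)$. A trajectory belongs to no group after the period of its first switch. By \eqref{eq:kkt}, every trajectory in $\{0,1\}^T$ therefore pays exactly $\nu$, and the total charge is $N\nu$. The same count for the real allocation gives $F^*=N\nu$.

(b) By \eqref{eq:kkt}, $x_2'=\nu^{-1/2}$ and $x_2=\sqrt2x_2'$. Also $x_2\le\dots\le x_T\le N_0$ and $x_2'\le\dots\le x_T'\le N_1$. Since $n_{t,0}\ge N_0+(T-t)x_2$, and similarly for $n_{t,1}$, comparison with an integral gives
\[
\frac2{x_2^2}\le\frac3{N_0^2}+\frac3{N_0x_2},\qquad
\frac1{x_2'^2}\le\frac2{N_1^2}+\frac2{N_1x_2'}.
\]
Thus $N_0\le2.2x_2$ and $N_1\le2.8x_2'$. All $2T$ counts lie in $[x_2',4x_2']$, and they sum to $N$.

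(c) We have $n_{t,0}\ge(T-t+1)x_2$ and $n_{t,1}\ge(T-t+1)x_2'$. By \eqref{eq:kkt}, both $1-(x_2/x_s)^2$ and $1-(x_2'/x_s')^2$ lie in $[0,\,2/(T-s+1)]$. With (b), this shows that $x_s/x_2$ and $x_s'/x_2'$ are $1+O(1/(T-s+1))$. Summing gives $N=(1+\sqrt2)x_2'\{T+O(\log T)\}$. The claims follow, using $F^*=N/x_2'^2$.

(d) List the counts in the order $x_2,\dots,x_T,N_0,N_1,x_T',\dots,x_2'$, and round the partial sums down. Every group is a block of consecutive entries, so its size changes by less than one.
\end{proof}

\begin{lemma}\label{lem:adapt}
Consider a prior on binary schedules that is independent across periods. Let $\mathcal B_t(\mathbf z)$ be the Bayes risk for $C\mu_t$ from the period-$t$ outcomes when the assignments through period $t$ are fixed at $\mathbf z$. Then every design and estimator has average risk at least $\sum_t\E\,\mathcal B_t(\mathbf Z^{\le t})$. The law of $\mathbf Z^{\le t}$ depends only on the design and on the priors for periods before $t$.
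\end{lemma}
\begin{proof}
Condition on the external randomness, so that assignments are functions of past outcomes. Fix an attainable record of assignments and outcomes. This record occurs exactly when, for each $t$, the period-$t$ potential outcomes selected by its assignments take the recorded values. That is a product event. The posterior therefore factorizes over periods, and its $t$-th factor is the posterior under a fixed assignment. Moreover, $\mathbf Z^{\le t}$ is a function of the potential outcomes of earlier periods, so it is independent of those of period $t$. The expected total posterior variance of $C\mu_t$ is thus $\E\,\mathcal B_t(\mathbf Z^{\le t})$.
\end{proof}

In all priors below, potential outcomes that enter no estimand are set to $1$. We also take $D_{it}=(1+Y_{it})/2$, so that decisions carry no further information.

\subsection{A regularized ground state}\label{app:ground}
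In this subsection and the next, $C$ is any matrix with $K$ nonzero columns and $C\mathbf 1=0$, and $n\in(0,\infty)^K$ satisfies $\sum_an_a\le N$. The letter $c$ and the symbol $O(\cdot)$ denote constants that depend only on $C$ and may change from line to line. We assume that $m=\min_an_a$ exceeds such a constant.

\paragraph{Properties of $\Phi$ and $V$.}
The linear program defining $\Phi$ is feasible and has nonnegative costs, so it has an optimal basic solution. Taking the first optimal basis in a fixed list gives a Borel minimizer $\omega(\theta)$ with $\sum_y\omega_y(\theta)\le c|\theta|$. The function $\Phi$ is even, positively homogeneous, and subadditive, so it is convex and $c$-Lipschitz. As there are finitely many sign vectors,
\begin{equation}\label{eq:sign}
|Cy|\le c|Cy|^2\quad\text{for }y\in\{-1,1\}^K,\qquad\text{and hence}\qquad|C\theta|\le c\,\Phi(\theta).
\end{equation}
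If a random sign vector $y$ has mean $\theta$ and covariance $S$, then $CS=\E[Cy(y-\theta)^\top]$. Therefore
\begin{equation}\label{eq:CS}
\|CS\|\le c\,\E|Cy|^2,\qquad\tr(MS)=\E|Cy|^2-|C\theta|^2,\qquad\E|Cy|^2\ge\Phi(\theta).
\end{equation}
The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:psd}
|C\theta|^2\le\Big(\sum_a\sqrt{g_a}\,|\theta_a|\Big)^2\le N\sum_a\frac{g_a\theta_a^2}{n_a}.
\end{equation}
So the quadratic part of $V$ is nonnegative, $V$ is convex, and $V\ge\Phi/N$. If $V(\theta)=0$, then $C\theta=0$ by \eqref{eq:sign}, and then $\theta=0$. By convexity, $V$ tends to infinity at infinity.

If the rows of $C$ are pairwise differences, then $|Cy|^2=2\|Cy\|_1$, so $\Phi(\theta)\ge2\|C\theta\|_1$. For $\theta\in[-1,1]^K$, equality is achieved by the law of $y_a=\operatorname{sign}(\theta_a-\xi)$ with $\xi$ uniform on $[-1,1]$. Homogeneity gives equality for all $\theta$.

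\paragraph{Scaling.}
Define a length $h$, an energy $\eta$, and two small parameters by
\[
h=\min\{m^{-1/4},(N/m^2)^{1/3}\},\qquad\eta=\frac1{(mh)^2},\qquad\sigma=\frac1{h\sqrt m},\qquad w=m^{-1/24}.
\]
Then $\eta=\max\{m^{-3/2},(Nm)^{-2/3}\}$ and $h\le w^6$. Since $N\ge m$, we also have $\sigma\le w^4$. Put $P=mB\preceq I$, $A=4PMP$, and
\[
U(x)=\frac{V(hx)}\eta=x^\top Qx+\beta\Phi(x),\qquad
Q=mh^4\Big\{\diag(g_aP_{aa})-\frac mNM\Big\},\qquad\beta=\frac{m^2h^3}N .
\]
We have $0\preceq A\preceq cI$, $0\preceq Q\preceq cI$, and $\max(mh^4,\beta)=1$. The substitution $\theta=hx$ gives
\[
\cE(n)=\eta E_0,\qquad E_0=\inf_{\int\phi^2=1}\int\nabla\phi^\top A\nabla\phi+U\phi^2 .
\]

\begin{lemma}\label{lem:order}
$c^{-1}\le E_0\le c$.
\end{lemma}
\begin{proof}
Any fixed test function gives the upper bound. For the lower bound, choose $b$ with $n_b=m$ and a row $r^\top$ of $C$ with $r_b\ne0$, and let $v=Pr$. Then $\nabla\phi^\top A\nabla\phi\ge4(v\cdot\nabla\phi)^2$ and $r\cdot v\ge r_b^2$. Fix a small constant $\beta_0<1$, and consider any line $x+sv$, $s\in\R$.

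If $\beta\ge\beta_0$, then \eqref{eq:sign} gives $U\ge c^{-1}|s-s_0|$ on the line, for some $s_0$. If $\beta<\beta_0$, then $mh^4=1$ and $m/N\le\beta_0$. In that case $v^\top Qv\ge g_br_b^2-\beta_0\|M\||r|^2\ge c^{-1}$, and so $U\ge c^{-1}(s-s_0)^2$ for some $s_0$. Integrating over parallel lines gives $E_0\ge\min\{\Lambda(4,0,c^{-1}),\Lambda(4,c^{-1},0)\}>0$.
\end{proof}

The matrix $A$ is singular and $U$ is not smooth, so we regularize both. Fix a smooth even probability density $J$ supported in the unit ball, and let $J_w(x)=w^{-K}J(x/w)$. Put $A_w=A+w^3I$ and $U_w=U*J_w$. Then
\begin{equation}\label{eq:Uw}
U\le U_w\le U+cw,\qquad0\preceq\nabla^2U_w\preceq kI,\qquad k=c/w .
\end{equation}
The operator $\mathcal H=-\nabla\cdot A_w\nabla+U_w$ has a positive definite constant coefficient matrix and a smooth nonnegative potential that tends to infinity. Its spectrum is therefore discrete, and its lowest eigenvalue $E_w\ge E_0$ is simple, with a smooth strictly positive eigenfunction $\psi$ \citep[Chapter XIII]{RS}. By simplicity, $\psi$ is even. Define $f=(\log\psi)*J_w$.

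\begin{lemma}\label{lem:ground}
(a) Everywhere on $\R^K$, $\|\nabla^2f\|\le cw^{-2}$, $\|\nabla^3f\|\le cw^{-3}$, and
\[
\tr(A\nabla^2f)+\nabla f^\top A\nabla f\le U-E_0+cw .
\]
(b) There is $\phi\in C_c^\infty$, supported in $\{|x|\le1/w\}$, with $\int\phi^2=1$ and
\[
\int\nabla\phi^\top A\nabla\phi+U\phi^2\le E_0+cw,\qquad\int|\nabla\phi|^2\le cw^{-3}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: bounds on the Hessian of $f_0=\log\psi$.}
Let $b=\{k/(2w^3)\}^{1/2}\le cw^{-2}$. For $d>0$, let $\mathcal K_d$ be the set of bounded positive functions $u$ such that $\log u$ is concave and $\log u+d|x|^2/2$ is convex. For $s>0$ we use three facts.

First, multiplication by $e^{-sU_w}$ maps $\mathcal K_d$ into $\mathcal K_{d+sk}$, by \eqref{eq:Uw}.

Second, convolution with the possibly degenerate Gaussian law $\mathcal N(0,2sA)$ preserves $\mathcal K_d$. Indeed, marginals of log-concave functions are log-concave \citep{Prekopa}, and mixtures of log-convex functions are log-convex by H\"older's inequality.

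Third, convolution with $\mathcal N(0,vI)$ maps $\mathcal K_d$ into $\mathcal K_{d/(1+dv)}$. To see this, write $u=e^{-d|x|^2/2}u_0$ with $u_0$ log-convex. Completing the square shows that the convolution is a constant times
\[
\exp\Big\{-\frac{d|x|^2}{2(1+dv)}\Big\}\ \E\,u_0\Big(\frac{x}{1+dv}+\sqrt{\frac{v}{1+dv}}\;\xi\Big),\qquad\xi\sim\mathcal N(0,I),
\]
and the expectation is log-convex in $x$.

Our choice of $b$ ensures that $(b+sk)/\{1+2sw^3(b+sk)\}\le b$. Taking $v=2sw^3$, we conclude that $e^{s\nabla\cdot A_w\nabla}e^{-sU_w}$ preserves $\mathcal K_b$. Start from $u=e^{-b|x|^2/2}$. By the Trotter product formula, $e^{-s\mathcal H}u$ is an $L^2$ limit of members of $\mathcal K_b$. As $s\to\infty$, $e^{sE_w}e^{-s\mathcal H}u$ converges in $L^2$ to a positive multiple of $\psi$. Hence $\psi$ is an almost everywhere limit of members of $\mathcal K_b$. Convex functions that converge to finite values on a dense set converge locally uniformly, so
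\begin{equation}\label{eq:hess}
-bI\preceq\nabla^2f_0\preceq0 .
\end{equation}

\emph{Step 2: part (a).}
The eigenvalue equation reads $\tr(A_w\nabla^2f_0)+\nabla f_0^\top A_w\nabla f_0=U_w-E_w$. Since $w^3b\le cw$, \eqref{eq:Uw} and \eqref{eq:hess} give
\begin{equation}\label{eq:ric}
\tr(A\nabla^2f_0)+\nabla f_0^\top A\nabla f_0\le U-E_w+cw .
\end{equation}
Convolve with $J_w$, apply Jensen's inequality to the quadratic term, and use \eqref{eq:Uw} and $E_w\ge E_0$. This gives the inequality in (a). The derivative bounds follow from \eqref{eq:hess} and $\|\nabla J_w\|_{L^1}\le c/w$.

\emph{Step 3: part (b).}
For any $\varphi\in C_c^\infty$, integration by parts gives
\[
0\le\int|A^{1/2}(\nabla\varphi-\varphi\nabla f_0)|^2
=\int\nabla\varphi^\top A\nabla\varphi+\varphi^2\{\tr(A\nabla^2f_0)+\nabla f_0^\top A\nabla f_0\}.
\]
With \eqref{eq:ric}, this yields $E_w\le E_0+cw$ (Barta's argument).

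Let $\chi$ be a smooth cutoff that equals $1$ for $|x|\le1/(2w)$, vanishes for $|x|\ge1/w$, and satisfies $|\nabla\chi|\le cw$. Put $\phi=\chi\psi/\|\chi\psi\|_{L^2}$. Since $\psi$ is even and log-concave, $\psi(2x)\le\psi(x)$. Hence $\int_{|x|\le1/w}\psi^2\le2^K\int\chi^2\psi^2$. Testing the eigenvalue equation against $\chi^2\psi$ gives
\[
\int\nabla\phi^\top A_w\nabla\phi+U_w\phi^2
=E_w+\frac{\int\psi^2\,\nabla\chi^\top A_w\nabla\chi}{\int\chi^2\psi^2}\le E_0+cw .
\]
Both claims follow, because $A_w=A+w^3I$, $U_w\ge U\ge0$, and $E_0\le c$.
\end{proof}

\subsection{Matching bounds for one period}\label{app:one}
Unit $i$ has potential outcomes $y_i\in[-1,1]^K$, and $\mu=N^{-1}\sum_iy_i$. Given disjoint groups $I_a\subset\{1,\dots,N\}$, we observe $y_{ia}$ for $i\in I_a$. Write $F(n)=\sum_ag_a/n_a$.

Under complete randomization with positive sizes $\tilde n_a$, the vector $X$ of group means is unbiased for $\mu$. Its covariance is given by Neyman's formula,
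\begin{equation}\label{eq:neyman}
\Sigma=\frac N{N-1}\Big\{\diag\Big(\frac{S_{aa}}{\tilde n_a}\Big)-\frac SN\Big\},
\qquad S=\frac1N\sum_iy_iy_i^\top-\mu\mu^\top .
\end{equation}

\begin{lemma}[Upper bound]\label{lem:upper}
Use complete randomization with $|\tilde n_a-n_a|\le1$. For outcomes in $\{-1,1\}$, let
\[
\hat\vartheta=C\{X+(1-w)H(X)\},\qquad H(\theta)=\frac2h\,B\,(\nabla f)(\theta/h).
\]
For general outcomes, replace each observation by an independent random sign with that mean, and average this estimator over the signs. Then, for every schedule,
\[
\E|\hat\vartheta-C\mu|^2\le F(n)-\cE(n)+cw\eta .
\]
\end{lemma}
\begin{proof}
Replace every $y_{ia}$, observed or not, by an independent sign with mean $y_{ia}$. Given the groups, the error of the averaged estimator is the expectation of the error in this random binary schedule. By Jensen's inequality, it suffices to treat binary schedules.

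Let $\xi=X-\mu$, $q=N^{-1}\sum_i|Cy_i|^2$, and
\[
\Gamma=\sum_a\frac{g_a\mu_a^2}{n_a}+\frac{q-|C\mu|^2}N .
\]
By \eqref{eq:CS} and \eqref{eq:psd}, $\Gamma$ is at least each of $V(\mu)$, $q/N$, and $\sum_ag_a\mu_a^2/n_a$. Since $S_{aa}=1-\mu_a^2$, formula \eqref{eq:neyman} gives $\Sigma=B-\diag(\mu_a^2/n_a)-S/N+O(m^{-2})$. Also $m^{-2}=h^2\eta\le w\eta$. Using \eqref{eq:CS} again,
\begin{equation}\label{eq:var}
\E|C\xi|^2=F(n)-\Gamma+O(w\eta),\qquad\|(\Sigma-B)M\|\le c(\Gamma+w\eta).
\end{equation}
Hoeffding's tail bound holds for sampling without replacement \citep{Hoeffding}, so $\E|\xi|^j\le cm^{-j/2}$ for $j=1,2,3$.

The Jacobian of $H$ is $H'(\theta)=2\sigma^2P\,(\nabla^2f)(\theta/h)$. Lemma \ref{lem:ground}(a) gives
\[
\sup\|H'\|\le c\sigma^2w^{-2}\le cw^6,\qquad m^{-3/2}\sup\|H''\|\le c\eta\sigma w^{-3}\le cw\eta,
\]
and, after multiplication by $\eta$,
\begin{equation}\label{eq:ric2}
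2\tr(BMH')+|CH|^2\le V-\cE(n)+cw\eta\quad\text{on }\R^K .
\end{equation}
Expand $H$ about $\mu$, and then apply \eqref{eq:var}:
\begin{align*}
\E[\xi^\top MH(X)]&=\tr\{\Sigma MH'(\mu)\}+O(w\eta)\\
&=\tr\{BMH'(\mu)\}+O(w^6\Gamma+w\eta)\\
&=\E\tr\{BMH'(X)\}+O(w^6\Gamma+w\eta).
\end{align*}
The last step uses $\|B\|=1/m$ and $\E|\xi|\le cm^{-1/2}$.

The quadratic part of $V$ has norm $O(1/m)$, and $\Phi$ is Lipschitz. Since $1/(N\sqrt m)=\beta\sigma\eta$,
\[
\E V(X)\le V(\mu)+\frac c{m^2}+\frac c{N\sqrt m}\le\Gamma+cw\eta .
\]
Now expand the squared error, and use $(1-w)^2\le1-w$ and \eqref{eq:ric2}:
\begin{align*}
\E|\hat\vartheta-C\mu|^2
&\le F(n)-\Gamma+(1-w)\,\E\big[2\tr\{BMH'(X)\}+|CH(X)|^2\big]+c(w^6\Gamma+w\eta)\\
&\le F(n)-(1-w)\cE(n)-(w-cw^6)\Gamma+cw\eta .
\end{align*}
For large $m$ we have $w\ge cw^6$, and $\cE(n)\le c\eta$ by Lemma \ref{lem:order}.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
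There is a prior on binary schedules, depending only on $(C,n,N)$, with the following property. For all fixed disjoint groups, of any sizes $N_a\ge0$, the Bayes risk for $C\mu$ is at least
\[
2F(n)-\sum_a\frac{g_aN_a}{n_a^2}-\cE(n)-cw\eta .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the prior.}
Draw $\theta$ from the density $\pi(\theta)=h^{-K}\phi(\theta/h)^2$, with $\phi$ from Lemma \ref{lem:ground}(b). Then $|\theta|\le h/w\le w^5$, so $\sum_y\omega_y(\theta)\le1$. Given $\theta$, draw $y_1,\dots,y_N$ independently from the law that gives mass $\omega_y(\theta)$ to each $y$ and divides the remaining mass equally between $\mathbf 1$ and $-\mathbf 1$. This law has mean $\theta$, and the mean of $|Cy|^2$ is $\Phi(\theta)$. In this proof, $S=S(\theta)$ denotes its covariance. By \eqref{eq:CS},
\begin{equation}\label{eq:Vprior}
\|CS\|\le c\,\Phi(\theta),\qquad V(\theta)=\sum_a\frac{g_a\theta_a^2}{n_a}+\frac{\tr(MS)}N .
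\end{equation}
Lemma \ref{lem:ground}(b) translates to
\begin{equation}\label{eq:energy}
\E|CB\nabla\log\pi|^2+\E V(\theta)\le\cE(n)+cw\eta\le c\eta,\qquad
m^{-2}\,\E|\nabla\log\pi|^2\le cw^{-3}\eta .
\end{equation}

\emph{Step 2: weights.}
Define
\[
v_a=1-\theta_a^2,\qquad\bar v_a=\E v_a,\qquad\ell_a=\frac{n_a}{Ng_a}\,\E(MS)_{aa},\qquad u_a=\E\theta_a^2+|\ell_a| .
\]
By \eqref{eq:Vprior}, $|\ell_a|\le c(n_a/N)\E\Phi(\theta)$, so $u_a\le cw^5$. On the support of $\pi$, $V$ is at least each of $\Phi/N$ and $\sum_ag_a\theta_a^2/n_a$. Thus \eqref{eq:energy} gives $\sum_au_a/n_a\le c\eta$. Let $s_a$ be the positive root of
\begin{equation}\label{eq:root}
\bar v_as_a^2+2\ell_as_a=1 .
\end{equation}
This choice will make the coefficient of $N_a$ exactly $-g_a/n_a^2$. We have $|s_a-1|\le cu_a$, and so
\begin{equation}\label{eq:root2}
2s_a\bar v_a=1+\bar v_a-2\ell_as_a-\bar v_a(1-s_a)^2=2-\E\theta_a^2-2\ell_a+O(u_a^2).
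\end{equation}

\emph{Step 3: a van Trees bound.}
Let $\mathcal O$ denote the observations, and let $\tilde\mu=\E[\mu\mid\mathcal O,\theta]$. For any estimator $\hat\vartheta(\mathcal O)$,
\begin{equation}\label{eq:split}
\E|\hat\vartheta-C\mu|^2=\E|\hat\vartheta-C\tilde\mu|^2+\E|C(\mu-\tilde\mu)|^2 .
\end{equation}
The joint density of $(\mathcal O,\theta)$ is $\mathcal L=\pi(\theta)\prod_a\prod_{i\in I_a}(1+\theta_ay_{ia})/2$. Set
\[
W_a=\frac{s_a}{n_a}\,\frac{\partial_a(v_a\mathcal L)}{\mathcal L}
=\frac{s_a}{n_a}\sum_{i\in I_a}(y_{ia}-\theta_a)+\zeta_a,
\qquad\zeta_a=\frac{s_a}{n_a}(v_a\,\partial_a\log\pi-2\theta_a).
\]
The density $\pi$ is smooth and compactly supported, and $\nabla\pi=0$ wherever $\pi=0$. Integration by parts therefore gives the first two identities below. The other two follow from the independence of the units given $\theta$:
\begin{align*}
\E[W\mid\mathcal O]&=0,&
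\E[\theta^\top MW]&=-\sum_a\frac{g_as_a\bar v_a}{n_a},\\
\E[(\mu-\theta)^\top MW]&=\sum_a\frac{g_aN_a}{n_a^2}\,\ell_as_a,&
\E|CW|^2&=\sum_a\frac{g_aN_a}{n_a^2}\,\bar v_as_a^2+\E|C\zeta|^2 .
\end{align*}
Apply $|x|^2\ge2x^\top z-|z|^2$ with $x=\hat\vartheta-C\tilde\mu$ and $z=CW$. As $W$ is a function of $(\mathcal O,\theta)$, equations \eqref{eq:root} and \eqref{eq:root2} give
\begin{align}
\E|\hat\vartheta-C\tilde\mu|^2&\ge-2\,\E[\mu^\top MW]-\E|CW|^2
=\sum_a\frac{2g_as_a\bar v_a}{n_a}-\sum_a\frac{g_aN_a}{n_a^2}-\E|C\zeta|^2\notag\\
&\ge2F(n)-\sum_a\frac{g_aN_a}{n_a^2}-\sum_a\frac{g_a\E\theta_a^2}{n_a}-\frac{2\,\E\tr(MS)}N-\E|C\zeta|^2-cw\eta .\label{eq:vt}
\end{align}
Since $|s_av_a-1|\le cw^5$, \eqref{eq:energy} shows that the root mean square of $\zeta-B\nabla\log\pi$ is at most $cw^{7/2}\sqrt\eta+cw^5/m\le cw\sqrt\eta$. Hence
\begin{equation}\label{eq:zeta}
\E|C\zeta|^2\le\E|CB\nabla\log\pi|^2+cw\eta .
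\end{equation}

\emph{Step 4: the unobserved outcomes.}
Given $(\mathcal O,\theta)$, the units remain independent. A unit in no group has total conditional variance $\tr(MS)$ for $Cy_i$. For $i\in I_a$, regression on the two-valued variable $y_{ia}$ is linear. Observing it therefore lowers this variance, on average, by $|CS\mathbf e_a|^2/v_a\le c\Phi(\theta)^2\le cw^5\Phi(\theta)$, where $\mathbf e_a$ is a coordinate vector. Summing over units and using $\E\Phi/N\le c\eta$,
\begin{equation}\label{eq:resid}
\E|C(\mu-\tilde\mu)|^2\ge\frac{\E\tr(MS)}N-cw\eta .
\end{equation}
Insert \eqref{eq:vt}, \eqref{eq:zeta}, and \eqref{eq:resid} in \eqref{eq:split}. By \eqref{eq:Vprior}, the risk is at least
\[
2F(n)-\sum_a\frac{g_aN_a}{n_a^2}-\E V(\theta)-\E|CB\nabla\log\pi|^2-cw\eta,
\]
and \eqref{eq:energy} completes the proof.
\end{proof}

\subsection{The minimax expansion}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
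By Lemma \ref{lem:alloc}(b), $m\asymp N/T$ in every period. Lemma \ref{lem:order} then gives
\[
\cE(n_t)\asymp\eta\asymp T^{3/2}N^{-3/2}+T^{2/3}N^{-4/3},
\]
uniformly in $t$. This proves the bounds on $\cG$. It also shows that the errors $cw\eta$ sum over periods to $O((T/N)^{1/24}\cG)$.

Completely randomize the allocation of Lemma \ref{lem:alloc}(d). In each period the four groups are uniformly random disjoint sets of sizes $\tilde n_{t,a}$. Summing Lemma \ref{lem:upper} over $t$ proves the upper bound.

For the lower bound, use the prior of Lemma \ref{lem:lower} independently in each period. By Lemma \ref{lem:adapt}, every design and estimator has average risk at least
\[
2F^*-\E\sum_{t,a}\frac{g_aN_{t,a}}{n_{t,a}^2}-\cG-O\big((T/N)^{1/24}\cG\big).
\]
The sum inside the expectation equals $F^*$ for every assignment, by Lemma \ref{lem:alloc}(a).

Finally, $R^{\rm dm}\le\frac N{N-1}\sum_{t,a}g_a/\tilde n_{t,a}=F^*+O(T^3/N^2)$, and $T^3/N^2=O((T/N)^{1/2}\cG)$.
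\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regimes}]
By Theorem \ref{thm:main}, $R^{\rm dm}-R^*\sim\cG$.

(a) The proportions $p=n_t/N$ do not depend on $N$, by homogeneity of the allocation problem. Substitute $\theta=N^{-1/3}x$. Then $N^{4/3}\cE(Np)$ is the infimum that defines $\gamma_C(p)$, with $N^{-1/3}$ times a fixed nonnegative quadratic form added to the potential. It is at least $\gamma_C(p)$, and the added term tends to zero on each fixed test function. Hence
\begin{equation}\label{eq:fixed}
N^{4/3}\cE(Np)\to\gamma_C(p),
\end{equation}
and the limit is positive by Lemma \ref{lem:order}. This argument applies to general $C$.

(b) The equivalent for $R^*$ follows from Lemma \ref{lem:alloc}(c) and $\cG=o(T^2/N)$. We next record some properties of $\Lambda$. It is nondecreasing in each argument and homogeneous of degree one, so changing its arguments by factors $1+o(1)$ changes it by such a factor. Dilation gives
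\begin{equation}\label{eq:dilate}
\Lambda(\alpha_1,\alpha_2,\alpha_3)=\Lambda(\alpha_1r^{-2},\alpha_2r^2,\alpha_3r),\qquad r>0 .
\end{equation}
Taking $r=L^{-2/3}$ shows that $\varepsilon(Ls)\le L^{-2/3}\varepsilon(s)$ for $L\ge1$.

All the $\cE(n_t)$ have the same order, so it suffices to consider $n=n_t$ with $t\le T-\sqrt T$. We show that $\cE(n)\sim2\varepsilon(\sqrt2\bar m)+\varepsilon(\bar m)$ uniformly over these $t$.

For the upper bound, use product test functions. For these, $\int\partial_a\phi\,\partial_b\phi=0$ when $a\ne b$. Also $V(\theta)\le\sum_ag_a(\theta_a^2/n_a+2|\theta_a|/N)$. Hence $\cE(n)\le\sum_ag_a\varepsilon(n_a)$. By Lemma \ref{lem:alloc}(c), the terms $a=0,1$ are negligible, and the other two have the required form.

For the lower bound, write the integrand of $\cE(n)$ as a sum over the four pairs $\{a,b\}$ contrasted by $C$:
\[
4\Big(\frac{\partial_a\phi}{n_a}-\frac{\partial_b\phi}{n_b}\Big)^2
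+\Big\{\frac{\theta_a^2}{n_a}+\frac{\theta_b^2}{n_b}-\frac{(\theta_a-\theta_b)^2}N\Big\}\phi^2+\frac{2|\theta_a-\theta_b|}N\,\phi^2 .
\]
Restrict one summand to a line parallel to $\mathbf e_a/n_a-\mathbf e_b/n_b$, parametrized by $x=\theta_a-\theta_b$. With $d=1/n_a+1/n_b$, the first term is $4d^2(\phi')^2$. The expression in braces is nonnegative because $n_a+n_b\le N$, and its $x^2$ coefficient is $\alpha=(n_a^{-3}+n_b^{-3})/d^2-1/N$. It is therefore at least $\alpha(x-x_0)^2$ for some $x_0$.

The symmetric decreasing rearrangement $\phi^*$ of $|\phi|$ on the line has the same $L^2$ norm as $\phi$. It satisfies $\int(\phi^{*\prime})^2\le\int(\phi')^2$, and $\int|x|^j(\phi^*)^2\le\int|x-x_1|^j\phi^2$ for $j=1,2$ and every $x_1$ \citep[Chapters 3 and 7]{LL}. Integrating over lines, each pair contributes at least $\Lambda(4d^2,\alpha,2/N)$. If $a\in\{\on,\off\}$ and $b\in\{0,1\}$, then $d\sim\alpha\sim1/n_a$ by Lemma \ref{lem:alloc}(c), so this is $(1+o(1))\varepsilon(n_a)$. Two pairs involve $\on$ and one involves $\off$, which proves the lower bound.

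For the two special cases, \eqref{eq:dilate} gives
\[
\varepsilon(s)=s^{-3/2}\Lambda(4,1,2z)=(sN)^{-2/3}\Lambda(4,z^{-4/3},2),\qquad z=s^{5/4}/N .
\]
For $s\asymp N/T$ we have $z\asymp(N/T^5)^{1/4}$. As in part (a), $\Lambda$ is continuous when one argument decreases to zero. It remains to insert the harmonic oscillator eigenvalue $\Lambda(4,1,0)=2$ and the Airy eigenvalue $\Lambda(\alpha_1,0,\alpha_3)=\alpha_1^{1/3}\alpha_3^{2/3}|a_1'|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:multi}]
Take $n=Np$. Then $g_a/n_a^2$ does not depend on $a$, so $\sum_ag_aN_a/n_a^2=F(n)=(\sum_a\sqrt{g_a})^2/N$ for every assignment. Apply Lemmas \ref{lem:upper} and \ref{lem:lower} and the limit \eqref{eq:fixed}, noting that $w\eta=o(N^{-4/3})$.
\end{proof}

\subsection{Linear shrinkage and long trials}\label{app:long}
Consider one period of a completely randomized double wedge in which groups $0$ and $1$ are nonempty. Estimate $\mu_a$ by the group total divided by $N_a+k_a$, and by zero if the group is empty. Take $k_0=k_1=0$ and $k_\on,k_\off\ge0$. By \eqref{eq:neyman}, the covariance of the means of the nonempty groups is at most $\frac N{N-1}\diag\{(1-\mu_a^2)/N_a\}$ in the semidefinite order. Only the onset and offset coordinates are biased, and $M_{\on,\off}=0$. Adding variance and squared bias, the risk for the period is at most
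\begin{equation}\label{eq:linear}
\frac N{N-1}\sum_ag_a\,r_{k_a}(N_a,\mu_a^2),\qquad
r_k(j,u)=\frac{j(1-u)+k^2u}{(j+k)^2},\qquad r_k(0,u)=u .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
The bound is \eqref{eq:linear} with $r_{\sqrt j}(j,u)=(1+\sqrt j)^{-2}$. The conditions of the second claim force $T\to\infty$. Using $(1+\sqrt j)^{-2}=j^{-1}-2j^{-3/2}+O(j^{-2})$ and Lemma \ref{lem:alloc}, the bound equals
\[
F^*-(1+o(1))\,T\{4(\sqrt2\bar m)^{-3/2}+2\bar m^{-3/2}\}+O(T^3/N^2).
\]
This is $R^*+o(\cG)$ by Theorems \ref{thm:main} and \ref{thm:regimes}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
For fixed $s$, the function $k\mapsto b_k(s)$ is smooth on $[0,\infty)$, is positive for $k>0$, and tends to zero. So the maximum that defines $\rho$ is attained. Each $b_k$ is convex and nonincreasing in $s$, hence so is $\rho$, and $\rho(0)=1$.

\emph{Lower bound.}
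Let $(1+\theta)/2$ have the $\mathrm{Beta}(k/2,k/2)$ law with $k>0$, and let $N$ signs be independent with mean $\theta$ given $\theta$. After $j$ of them are observed, the expected posterior variance of $\theta$ is $b_k(j)$. Also $\E(1-\theta^2)=(k+j)b_k(j)$. The Bayes risk for the average of all $N$ signs is therefore
\[
\frac{(N-j)^2+(N-j)(k+j)}{N^2}\,b_k(j)\ge\Big(1-\frac jN\Big)b_k(j)\ge b_k(j)-\frac1N .
\]
Fix a design. In each period, give the onset and offset outcomes independent priors of this form, and set all other outcomes to $1$. By Lemma \ref{lem:adapt}, $\bar N_{t,a}=\E N_{t,a}$ is determined by the priors of earlier periods. We may thus choose the parameters successively so that $b_{k_{t,a}}(\bar N_{t,a})\ge\rho(\bar N_{t,a})-1/N$. By Lemma \ref{lem:adapt} and Jensen's inequality, the average risk is at least
\[
\sum_{t=2}^T\{2\rho(\bar N_{t,\on})+\rho(\bar N_{t,\off})-6/N\}.
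\]
A decision-maker has at most one first switch, so $\sum_t(\bar N_{t,\on}+\bar N_{t,\off})\le N$. Convexity and monotonicity of $\rho$ now give the lower bound.

\emph{Upper bound.}
We may assume $N\ge16$, since the zero estimator has risk at most $16$ per period. Let $(s,s')$ attain the minimum, and put $\epsilon=2\lceil\sqrt N\rceil/N$. Assign $\lceil\sqrt N\rceil$ decision-makers to each constant trajectory. Give each onset time the target size $(1-\epsilon)s$ and each offset time the target size $(1-\epsilon)s'$. Lay intervals of these lengths end to end, and count the points of a uniformly shifted integer lattice in each. The counts have the required total. Each is the floor or ceiling of its target, and its mean is the target. Given the counts, randomize completely.

Since $\partial_kb_k(j)=(j-k^2)/\{(k+1)^2(k+j)^2\}$, we have
\begin{equation}\label{eq:equalize}
r_k(j,u)=b_k(j)-(k+1)^2\,\partial_kb_k(j)\,\Big(u-\frac1{k+1}\Big)
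\end{equation}
for all integers $j\ge0$ and all $k\ge0$, with limits taken at $j=k=0$. For a group with target size $x$, choose $k$ to maximize $b_k(x)$. Averaging \eqref{eq:equalize} over the random count replaces $j$ by $x$ on the right side. If $k>0$, the derivative vanishes. If $k=0$, the derivative is nonpositive and $u\le1$. In both cases the average is at most $\rho(x)$, for every $u\in[0,1]$. By \eqref{eq:linear}, the risk per period is at most
\[
\frac N{N-1}\Big\{\frac5{\sqrt N}+2\rho((1-\epsilon)s)+\rho((1-\epsilon)s')\Big\}.
\]
Convexity gives $\rho((1-\epsilon)x)\le\rho(x)+\epsilon$, which proves the upper bound.

\emph{The threshold.}
For $x\in[0,1]$, put $v=1/(k+1)\in(0,1]$, so that $b_k(x)=v-xv^2$. Thus $\rho(x)=1-x$ on $[0,1/2]$ and $\rho(x)=1/(4x)$ on $[1/2,1]$. The convex function $s'\mapsto2\rho(\kappa-s')+\rho(s')$ has right derivative $2|\rho'_-(\kappa)|-1$ at zero, where $\rho'_-$ is the left derivative. For $\kappa\le1$, this is nonnegative exactly when $\kappa\le1/\sqrt2$. For $\kappa>1$ it is negative, because convexity gives $|\rho'_-(\kappa)|\le1/4$.
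\end{proof}

\end{document}
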